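\documentclass{amsart}

\usepackage{amssymb,amsthm}
\usepackage{mathptmx}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title[Countably many bets on a field]{Coherence of countably many bets on a field: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Which prices on a field of events avoid uniform sure loss when countably many bets are allowed? Stern and Kadane showed that, under each of several absolute convergence conditions, they are the countably additive probabilities. If the price and the balance are only required to converge, the sample space must also be a finite union of atoms. We give a short proof of these characterizations which uses expectations of simple functions only. It needs no extension of the probability, no Lebesgue integral and no rearrangement of series.
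\end{abstract}

\maketitle

\section{Betting Systems}

Betting arguments derive the rules of probability from the requirement that a list of prices should not guarantee a loss. Let $\Omega$ be a nonempty set and $\mathcal{C}$ a field of subsets of $\Omega$, whose members we call events. A function $P:\mathcal{C}\rightarrow\mathbb{R}$ gives the price $P(A)$ of a ticket which pays one dollar if $A$ occurs. De Finetti \cite{deFinetti} shows that no finite combination of purchases and sales guarantees a loss if and only if $P$ is a finitely additive probability.

What happens with countably many bets? The answer depends on how the resulting series are required to converge. Adams \cite{Adams} requires absolute convergence at each point and shows that countable additivity is then necessary. Other betting arguments for countable additivity appear in \cite{Freedman}, \cite{Williamson} and, with attention to the mode of convergence, \cite{LopezWild}. Beam \cite{Beam} requires the sum of the absolute values to be bounded and shows that countable additivity is then necessary and sufficient. He also obtains a guaranteed loss against the uniform distribution from a conditionally convergent series. Stern and Kadane \cite{SK} give necessary and sufficient conditions for Adams's system and for two further systems. Our purpose is to give a simpler proof of their characterization, and we use their terminology.

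A bet $(\alpha,A)$ is a purchase of $\alpha\in\mathbb{R}$ tickets on the event $A$, where a negative $\alpha$ means a sale. A portfolio is a sequence of bets $(\alpha_i,A_i)_{i\geq1}$; a finite list is completed with zero stakes. With $I_A$ the indicator of $A$, write
\[
  g_i=\alpha_i\bigl(I_{A_i}-P(A_i)\bigr),\qquad S_n=g_1+\dots+g_n .
\]
The portfolio has price $\sum_i\alpha_iP(A_i)$ and balance $S=\lim_n S_n$, when these limits exist.

\begin{definition}
  Each of the following betting systems consists of all portfolios with the stated property.

  \textbf{System 1}: $\alpha_i=0$ for all but finitely many $i$.

  \textbf{System 2}: $\sum_i|\alpha_i|P(A_i)<\infty$, and $S_n$ converges at every point.

  \textbf{System 2B}: $\sum_i|g_i|$ is a bounded function.

  \textbf{System 2A}: $\sum_i|g_i|$ is finite at every point.

  \textbf{System 3}: the price converges, and $S_n$ converges at every point.
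\end{definition}

\begin{definition}
  $P$ is coherent in a betting system if $\sup_{w\in\Omega}S(w)\geq0$ for every portfolio in the system. Equivalently, no portfolio in the system has a uniform sure loss, that is, $S\leq-\epsilon$ on $\Omega$ for some $\epsilon>0$.
\end{definition}

To establish coherence, Stern and Kadane extend $P$ to a $\sigma$-field and show, system by system, that $S$ has integral zero. We look directly for a point at which the partial balances $S_n$ are not too small. Sections \ref{sec2} and \ref{sec3} prove the characterization in this way. Section \ref{secAlt} uses the same method to prove their theorem on alternatives to coherence.

A function is simple if it takes finitely many values, each on an event. If $P$ is a finitely additive probability and $f$ is simple, let $E[f]$ be the finite sum $\sum_x xP(f=x)$. Passing to a common partition shows that $E$ is linear and monotone. In particular, $E[S_n]=0$. We write $f^+=\max(f,0)$ and $f^-=\max(-f,0)$.

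The next lemma is the only place where the sufficiency proofs use countable additivity. It is a form of the classical continuity property of simple functions from which the Daniell integral \cite{Daniell} is built.

\begin{lemma}
  \label{point}
  Let $P$ be a countably additive probability on the field $\mathcal{C}$. Let $f$ and $h_1,h_2,\ldots$ be simple, with $h_i\geq0$ and $\sum_iE[h_i]<E[f]$. Then there is $w\in\Omega$ such that $h_1(w)+\dots+h_n(w)<f(w)$ for every $n$.
\end{lemma}

\begin{proof}
  Let $c=E[f]-\sum_iE[h_i]>0$ and let $M>0$ be an upper bound for $f$. The events $D_n=\{h_1+\dots+h_n<f\}$ decrease, and $f-h_1-\dots-h_n\leq MI_{D_n}$. Taking expectations gives $P(D_n)\geq c/M$. Hence $\bigcap_nD_n\neq\emptyset$, since otherwise $P(D_n)=\sum_{k\geq n}P(D_k\setminus D_{k+1})$ would tend to $0$.
\end{proof}

\section{Betting systems 2, 2A and 2B}
\label{sec2}

Theorem \ref{thm2} is due to Stern and Kadane \cite[Theorems 1 and 4]{SK} for systems 2 and 2A, and to Beam \cite{Beam} for system 2B. One proof covers all three.

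\begin{theorem}
  \label{thm2}
  Let $\mathcal{C}$ be a field. In each of the systems 2, 2A and 2B, the coherent $P$ are exactly the countably additive probabilities.
\end{theorem}

\begin{proof}
  Necessity is Lemma \ref{nec2} and sufficiency is Lemma \ref{suf2}.
\end{proof}

The first lemma is the familiar argument of betting on every cell of a partition (compare \cite{Adams,deFinetti,Williamson}).

\begin{lemma}
  \label{nec2}
  If $P$ is coherent on the field $\mathcal{C}$ in one of the five systems, then $P$ is a finitely additive probability. If the system is 2, 2A, 2B or 3, then $P$ is countably additive.
\end{lemma}

\begin{proof}
  The bet $(-1,A)$ has balance at most $P(A)$, so $P\geq0$. Let $(A_i)$ be a finite or countable partition of $\Omega$ into events, with empty cells allowed. Buying one ticket on each cell gives the constant balance $1-\sum_iP(A_i)$, and selling one gives its negative. Hence $\sum_iP(A_i)=1$ whenever the system contains both portfolios.

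  Every system contains them when the partition is finite. Thus $P(\Omega)=1$, and comparing $\{A^c,A\}$ with a partition which subdivides $A$ gives finite additivity. For a countable partition we now have $\sum_iP(A_i)\leq1$ and $\sum_i|I_{A_i}-P(A_i)|\leq2$. So systems 2, 2A, 2B and 3 contain both portfolios, and the same comparison gives countable additivity.
\end{proof}

\begin{lemma}
  \label{suf2}
  A countably additive probability on the field $\mathcal{C}$ is coherent in systems 2, 2A and 2B.
\end{lemma}

\begin{proof}
  Fix a portfolio in one of these systems. The number
  \[
    E[g_i^-]=|\alpha_i|P(A_i)(1-P(A_i))
  \]
  is at most $|\alpha_i|P(A_i)$. As observed in \cite[Lemma 8]{SK}, it is also at most $|g_i(w)|$ for any $w$, because $|I_{A_i}(w)-P(A_i)|$ is either $P(A_i)$ or $1-P(A_i)$. So these numbers are summable in all three systems, and
  \begin{equation}
    \label{tail}
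    r_N:=\sum_{i>N}E[g_i^-]\longrightarrow0 .
  \end{equation}
  Given $\epsilon>0$, choose $N$ with $r_N<\epsilon$. Lemma \ref{point}, with $f=S_N+\epsilon$ and $h_i=g_{N+i}^-$, gives a point $w$ such that, for every $n>N$,
  \[
    S_n(w)\geq S_N(w)-\sum_{i=N+1}^{n}g_i^-(w)>-\epsilon .
  \]
  Thus $S(w)\geq-\epsilon$. Since $\epsilon$ is arbitrary, $\sup S\geq0$.
\end{proof}

\section{Betting system 3}
\label{sec3}

An atom of a probability $P$ is an event of positive probability which cannot be split into two events of positive probability. Theorem \ref{thm3} is \cite[Theorem 3]{SK}.

\begin{theorem}
  \label{thm3}
  Let $\mathcal{C}$ be a field. In system 3, the coherent $P$ are exactly the countably additive probabilities for which $\Omega$ has a finite partition into atoms.
\end{theorem}

\begin{proof}
  Necessity follows from Lemmas \ref{nec2} and \ref{nec3}. Sufficiency is Lemma \ref{suf3}.
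\end{proof}

For necessity, we move a single dollar along a sequence of disjoint events. The construction of the events, and the use of stakes inversely proportional to their probabilities, come from \cite[Lemmas 4 and 5]{SK}. Moving the dollar in installments replaces the rearrangements used there and in \cite{Beam}.

\begin{lemma}
  \label{nec3}
  Let $P$ be a finitely additive probability on the field $\mathcal{C}$. If $\Omega$ has no finite partition into atoms, then some portfolio in system 3 has balance $-1$ everywhere.
\end{lemma}

\begin{proof}
  An event of positive probability with no finite partition into atoms splits into two events of positive probability, at least one of which again has no such partition. Starting from $\Omega$, repeatedly split that piece and set the other aside. This gives disjoint events $B_1,B_2,\ldots$ of positive probability.

  Buy one dollar's worth of tickets on $B_1$, that is, make the bet $(1/P(B_1),B_1)$. In round $k=1,2,\ldots$, move the dollar from $B_k$ to $B_{k+1}$ by repeating $k$ times the pair of bets
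  \[
    \left(-\frac{1}{kP(B_k)},\,B_k\right),\qquad
    \left(\frac{1}{kP(B_{k+1})},\,B_{k+1}\right).
  \]
  After each bet of round $k$, the net amount paid is $1-1/k$ or $1$, and tickets are held only on $B_k$ and $B_{k+1}$. So the price converges to $1$. Each $w$ lies outside $B_k\cup B_{k+1}$ for all large $k$, and the tickets held then pay nothing at $w$. Hence $S_n(w)\rightarrow-1$.
\end{proof}

\begin{lemma}
  \label{suf3}
  Let $P$ be a countably additive probability on the field $\mathcal{C}$, and let $\Omega$ have a finite partition into atoms. For every portfolio there is a point $w$ with $S_n(w)\geq0$ for infinitely many $n$. In particular, $S(w)\geq0$ if the portfolio is in system 3.
\end{lemma}

\begin{proof}
  Since $E[S_n]=0$, the event $\{S_n\geq0\}$ has positive probability. It therefore meets some atom of the partition in an event of positive probability. The same atom $F$ serves for infinitely many indices $n_1<n_2<\cdots$. As $F$ is an atom, each event $F\cap\{S_{n_k}<0\}$ has probability $0$. Let $h_k$ be its indicator and let $f=I_F$. Lemma \ref{point} gives a point of $F$ which lies in none of these events.
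\end{proof}

\section{Alternatives to Coherence}
\label{secAlt}

Stern and Kadane also consider two more demanding requirements, the first of which comes from \cite{Adams}. A set $Z\subset\Omega$ is null if, for each $\delta>0$, it is contained in an event of price less than $\delta$. We always count $\emptyset$ as null. This is automatic when $P$ is a probability, and is implicit in \cite{SK} otherwise.

\begin{definition}
  $P$ is rational in a betting system if no portfolio in the system has $S<0$ everywhere. $P$ is strongly coherent in the system if there are no $\epsilon>0$, null set $Z$ and portfolio in the system such that $S\leq-\epsilon$ outside $Z$.
\end{definition}

Theorem \ref{thmAlt} is \cite[Theorem 6]{SK}. Together with Theorem \ref{thm2}, it contains their answer to Adams's question about rationality in system 2A.

\begin{theorem}
  \label{thmAlt}
  Let $\mathcal{C}$ be a field. In each of the five systems, coherence, rationality and strong coherence are equivalent.
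\end{theorem}

\begin{proof}
  A uniform sure loss violates both rationality and strong coherence. Lemma \ref{strict} gives the converse implications.
\end{proof}

\begin{lemma}
  \label{strict}
  Let $P$ be coherent on the field $\mathcal{C}$ in one of the five systems. For every portfolio in that system and every null set $Z$, there is $w\notin Z$ with $S(w)\geq0$.
\end{lemma}

\begin{proof}
  By Lemma \ref{nec2}, $P$ is a finitely additive probability. In system 1, $S$ is simple and $E[S]=0$. So $\{S\geq0\}$ has positive probability and is not contained in $Z$.

  In the other systems $P$ is countably additive, and the point in Lemma \ref{point} can be taken outside $Z$. Indeed, replace $f$ by $fI_{\Omega\setminus A}$, where the event $A\supset Z$ has probability so small that $\sum_iE[h_i]<E[fI_{\Omega\setminus A}]$. The new function is positive at the resulting point $w$, so $w\notin A$. We use Lemma \ref{point} in this form from now on. For system 3, Theorem \ref{thm3} and the proof of Lemma \ref{suf3} then give the result.

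  For systems 2, 2A and 2B, take $r_N$ from \eqref{tail}. Suppose first that $E[S_N^+]>r_N$ for some $N$. Apply Lemma \ref{point} with $f=S_N^+$ and $h_i=g_{N+i}^-$. At the resulting point $S_N^+(w)$ is positive, and hence equal to $S_N(w)$. For every $n>N$ we get
  \[
    S_n(w)\geq S_N(w)-\sum_{i=N+1}^{n}g_i^-(w)>0,
  \]
  and so $S(w)\geq0$.

  Otherwise $E[S_n^-]=E[S_n^+]\leq r_n\rightarrow0$. Choose $n_1<n_2<\cdots$ with $\sum_kE[S_{n_k}^-]<1$, and apply Lemma \ref{point} with $f=1$ and $h_k=S_{n_k}^-$. At the resulting point $\sum_kS_{n_k}^-(w)\leq1$. Hence $S_{n_k}^-(w)\rightarrow0$, and again $S(w)\geq0$.
\end{proof}

\section{Conclusions}

Theorems \ref{thm2}, \ref{thm3} and \ref{thmAlt} recover Theorems 1, 3, 4 and 6 of \cite{SK} under the original hypotheses: $\mathcal{C}$ is any field and $P$ is any real function on it. Table \ref{summary} compares the two proofs of the characterization.

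\begin{table}[ht]
  \centering
  \small
  \begin{tabular}{|p{0.25\textwidth}|p{0.36\textwidth}|p{0.26\textwidth}|}
    \hline
    Step & Used in \cite{SK} & Used here \\
    \hline
    Countable additivity is necessary
      & bets on disjoint events, with results of \cite{deFinetti}, \cite{Heath} and \cite{Beam}
      & bets on a partition \\
    \hline
    Sufficiency in systems 2, 2A and 2B
      & Carath\'eodory's extension, monotone convergence and Fubini's theorem
      & Lemma \ref{point} \\
    \hline
    Finitely many atoms are necessary in system 3
      & a conditionally convergent series interleaved with a rearrangement
      & one dollar moved in installments \\
    \hline
    Sufficiency in system 3
      & Carath\'eodory's extension, expansion of the balance over the atoms, and convergence of the stakes on each
      & the pigeonhole principle and Lemma \ref{point} \\
    \hline
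  \end{tabular}
  \caption{Ingredients of the two proofs.}
  \label{summary}
\end{table}

The main saving is that the limiting balance is never integrated. Coherence is a statement about its values at points, and Lemma \ref{point} produces the required points from expectations of simple functions. The other topics of \cite{SK}, namely the spaces of attainable balances and the extension of prices from collections which are not fields, are not treated here.

\end{document}
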